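\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Gradient methods competing with conjugate gradients\\ at every tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how closely a gradient method can follow the conjugate gradient (CG) method on individual convex quadratics. The two methods are run on the same problem, from the same point and to the same tolerance, which is used only for stopping. If the spectrum lies in $[1,\kappa]$, the best ratio of iteration counts that a stepsize rule can guarantee is of order $\kappa^{1/4}$. The lower bound holds for all rules, including those with unlimited memory, randomization or negative stepsizes. The upper bound is attained by a deterministic monotone method with one matrix-vector product per iteration. More generally, let the spectrum lie in a finite union of intervals $\Sigma$ with $[1,2]\subset\Sigma\subset[1,\infty)$. Then the best ratio is of the order of the square root of the number of CG iterations needed per digit of accuracy on $\Sigma$. For a rule that must be fixed before $\kappa$ is known, the best possible growth of the ratio is $\sqrt{\kappa}$.
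\end{abstract}

\noindent\textbf{AMS classification:} 90C20; 90C25; 90C60; 65F10

\section{Introduction}

This paper concerns the quadratic problem
\begin{equation}\label{prob}
  \min~f(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
in which the symmetric matrix $A\in\mathbb{R}^{n\times n}$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. A gradient method generates
\begin{equation}\label{iter}
  x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad k=0,1,\dots,
\end{equation}
and is stopped when $\|g_k\|\le\epsilon\|g_0\|$.

Cauchy's choice $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$ is slow when $\kappa$ is large \cite{akaike}. Barzilai and Borwein \cite{bb} obtained a far better method by delaying it one iteration. Since then the CG method \cite{hs} has been the natural standard against which stepsizes are measured; see Fletcher \cite{fletcher05}.

The design of stepsizes rests on the identity
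\[
  g_k=P_k(A)g_0,\qquad P_k(\lambda)=\prod_{j<k}(1-\alpha_j\lambda).
\]
A stepsize near $1/\lambda_i$ almost removes the component of the gradient along the $i$th eigenvector. If $\lambda_i$ is small, the same step magnifies the components of the large eigenvalues, and short steps are needed to reduce them again. Zhou, Gu and Yuan \cite{zgy} call this effect spectral rebound. Efficient combinations of long and short steps are given in \cite{dy05,sdc,gs}.

Several properties of CG have been recovered by stepsizes alone. Its worst-case rate on an interval is attained by Chebyshev stepsizes \cite{young} and by stepsizes based on the arcsine law \cite{pz,ap}. Reichel \cite{reichel} used Leja points to treat more general given sets. Finite termination was obtained in dimension two by Yuan \cite{yuan06}, in dimension three by Xie et al.\ \cite{xie}, and in any dimension by Fletcher's Ritz stepsizes with sufficient memory \cite{fletcher12}. Recently Gu \cite{gu1,gu2} proved superlinear convergence of cyclic methods. These results describe either the worst problem in a class or the final phase of a run. They do not compare a gradient method with CG on a given problem at a given tolerance.

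Huang, Dai, Liu and Zhang \cite{hdlz} built a monotone method on the stepsize of Dai and Yang \cite{daiyang},
\[
  \alpha_k^{AOPT}=\|g_k\|/\|Ag_k\|\le\alpha_k^{SD}.
\]
It alternates $h$ such steps with $s$ short ones. Two observations in their work are our starting point. First, they derive an estimate of $1/\lambda_1$ but decline to use it, since a long step taken from an inaccurate estimate enlarges most components. Second, their best parameters depend on the tolerance. In \cite[Table 3]{hdlz}, the smallest totals for $\epsilon=10^{-6}$, $10^{-9}$ and $10^{-12}$ occur at $(h,s)=(10,30)$, $(20,80)$ and $(20,100)$. This suggests a conflict between taking long steps early, to meet loose tolerances, and repairing their effect later, to meet tight ones. We ask whether some stepsize rule escapes this conflict and, if none does, what it costs.

By a \emph{rule} $\cG$ we mean any way of choosing $\alpha_k\in\mathbb{R}$ from $b$, $x_0$, $g_0,\dots,g_k$, $Ag_k$, the earlier stepsizes and possibly a random seed. Memory and arithmetic are not restricted. The rule does not see $\epsilon$. Let $N^{\cG}(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon\|g_0\|$, and define $N^{CG}(\epsilon)$ in the same way for CG started at $x_0$. For a set $\Sigma$, the competitive ratio of $\cG$, a notion borrowed from online algorithms \cite{st}, is
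\begin{equation}\label{ratio}
  \cR(\cG,\Sigma)=\limsup_{N\to\infty}\frac1N\,
  \sup\bigl\{\mathbb{E}\,N^{\cG}(\epsilon):\ N^{CG}(\epsilon)\le N\bigr\}.
\end{equation}
The supremum is over all dimensions, all $A$ with spectrum in $\Sigma$, and all $b$, $x_0$ and $\epsilon>0$. Arithmetic is exact throughout.

We call $\Sigma$ \emph{admissible} if it is a finite union of nondegenerate compact intervals and $[1,2]\subset\Sigma\subset[1,\infty)$. Let $G$ be the Green function of $\mathbb{C}\setminus\Sigma$ with pole at infinity, and put
\[
  \gamma=\gamma(\Sigma)=1/G(0).
\]
This is the asymptotic number of iterations that CG needs, in the worst case over $\Sigma$, to gain a factor $e$. For an interval, $G(0)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, so $\sqrt\kappa/3\le\gamma([1,\kappa])\le\sqrt\kappa/2$ when $\kappa\ge2$. Every admissible set has $\gamma\ge\gamma([1,2])>1/2$.

In this paper we prove that, with an absolute constant $c$, every admissible set satisfies
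\begin{equation}\label{main}
  \frac1{28}\sqrt{\gamma(\Sigma)}\ \le\ \inf_{\cG}\,\cR(\cG,\Sigma)\ \le\ c\sqrt{\gamma(\Sigma)} .
\end{equation}
The optimal ratio is therefore of order $\kappa^{1/4}$ on $[1,\kappa]$. It is of order $\sqrt{\log\kappa}$ on $[1,100]\cup[\kappa/2,\kappa]$, the set containing the two-cluster test spectra of \cite{hdlz}. So no rule stays within a constant factor of CG uniformly in $\kappa$, although the worst-case rates agree. The upper bound is attained by a monotone method, so nonmonotonicity can gain only a constant factor. For spectra in $[1,\kappa]$ we obtain the following picture.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
The stepsizes may depend on & Best ratio & Reference\\
\hline
$\kappa$ and $\epsilon$ & at most $2$ & Remark \ref{rem:known}\\
$\kappa$ only & $\Theta(\kappa^{1/4})$ & Corollary \ref{cor:main}\\
neither & $\Theta(\kappa^{1/2})$ & Corollary \ref{cor:free}\\
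\hline
\end{tabular}
\end{center}

The first line is elementary. To our knowledge, the other two are new. The cost of not knowing when a run will stop has been studied for worst-case rates of predetermined schedules on smooth convex functions \cite{ks,tsai}. Here the stepsizes are arbitrary functions of the history, and the comparison is made problem by problem. Our proofs use three classical devices: interpolation at points of maximal volume \cite{gt}, logarithmic potentials \cite{saff}, and the indistinguishable instances of complexity theory \cite{nem}.

Section \ref{sec2} develops the spectral properties of the stepsizes and states the method. Section \ref{sec3} proves the upper bound in \eqref{main}, and Section \ref{sec4} the lower bound. Section \ref{sec5} removes all prior knowledge of the spectrum from the method. Section \ref{sec6} concludes.

\section{Method for quadratics}\label{sec2}

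The method uses Ritz steps to follow CG, and damping steps to neutralize those Ritz steps that have become outdated. We analyze the two kinds in turn.

\subsection{Spectral property of the Ritz steps}

A \emph{residual polynomial} is a real polynomial $p$ with $p(0)=1$. Write $\|p\|_0=\|p(A)g_0\|$, and let $\varrho_k$ be the least value of $\|p\|_0$ over residual polynomials of degree at most $k$. Since CG minimizes the $A^{-1}$-norm of $p(A)g_0$ over the same polynomials,
\begin{equation}\label{cgmr}
  \varrho_k\le\|g_k^{CG}\|\le\sqrt\kappa\,\varrho_k .
\end{equation}
Let $n_0$ be the number of distinct eigenvalues along which $g_0\ne0$ has a nonzero component. We recall the Gauss quadrature property of Ritz values.

\begin{lemma}[see \cite{gm}]\label{lem:gauss}
For $1\le T\le n_0$ there are nodes $\theta_1<\dots<\theta_T$ in $[\lambda_1,\lambda_n]$, the Ritz values of order $T$, and weights $w_l>0$ such that
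\begin{equation}\label{gauss}
  \|p\|_0^2=\sum_{l=1}^Tw_l\,p(\theta_l)^2\qquad\text{whenever }\deg p<T.
\end{equation}
They are determined by the moments $g_0^TA^ig_0$, $0\le i\le2T-1$. The interval $[\theta_1,\theta_T]$ grows with $T$. For $T=n_0$ the nodes are the eigenvalues present in $g_0$.
\end{lemma}

After any $k$ nonzero steps, the gradients $g_0,\dots,g_k$ determine $A^ig_0$ for $i\le k$. Hence the nodes and weights of all orders $T\le\min\{k,n_0\}$ are available. The index $k=n_0$ is recognized as the first one for which $g_0,\dots,g_k$ are linearly dependent.

Fix $R=4^q$ with an integer $q\ge0$. For $j\ge0$ put
\begin{equation}\label{param}
  d_j=R\,4^j,\qquad T_j=2Rd_j,\qquad \Delta_j=d_{j-q}+\dots+d_j,
\end{equation}
where $d_i=0$ for $i<0$. The numbers $\Delta_j$ increase with $j$, and $\Delta_j<2d_j\le T_j$.

We define residual polynomials $B_j$ of degree $d_j$ recursively, with $B_i=1$ for $i<0$. Let $\Pi_j=B_{j-q}\cdots B_{j-1}$. Using the nodes and weights of order $T_j$, form the $T_j\times d_j$ matrix
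\[
  X=\bigl(\sqrt{w_l}\;\Pi_j(\theta_l)\,\theta_l^{\,r}\bigr)_{1\le l\le T_j,\ 1\le r\le d_j}.
\]
It has full column rank, because a nonzero polynomial of degree at most $\Delta_j$ cannot vanish at $T_j$ points. Choose a set $S$ of $d_j$ rows that maximizes $|\det X_S|$, and let
\begin{equation}\label{batch}
  B_j(\lambda)=\prod_{l\in S}(1-\lambda/\theta_l).
\end{equation}
The zeros of $B_j$ are simple. None of them is a zero of $\Pi_j$, since $\det X_S\neq0$.

Thus only one Ritz value in $2R$ is used. In return, the chosen values remain useful while the degree grows by a factor $R$, although later batches come from different quadrature rules.

\begin{theorem}\label{th:batch}
If $T_j\le n_0$, then
\[
  \|B_{j-q}\cdots B_j\|_0\le(2T_j)^{q+1}\varrho_{d_j}.
\]
\end{theorem}

\begin{proof}
Let $i_0=\max\{j-q,0\}$. For $i=i_0,\dots,j+1$ we construct a residual polynomial $p_i$ of degree at most $\Delta_j$ that is divisible by $B_{i_0}\cdots B_{i-1}$. We begin with a polynomial $p_{i_0}$ that attains $\varrho_{d_j}$.

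Suppose that $p_i$ is given and $i\le j$. Let $\theta_l$, $w_l$, $X$ and $S$ be those used to define $B_i$, and set
\[
  y=\bigl(\sqrt{w_l}\,p_i(\theta_l)\bigr)_{l=1}^{T_i},\qquad u=X_S^{-1}y_S,\qquad
  p_{i+1}(\lambda)=p_i(\lambda)-\Pi_i(\lambda)\sum_{r=1}^{d_i}u_r\lambda^r .
\]
The subtracted term vanishes at $0$ and has degree at most $\Delta_i\le\Delta_j$. It is divisible by $B_{i_0}\cdots B_{i-1}$, because $i-q\le i_0$. By the choice of $u$, the polynomial $p_{i+1}$ also vanishes at the zeros of $B_i$. These are simple and are not zeros of $\Pi_i$, so $B_{i_0}\cdots B_i$ divides $p_{i+1}$.

By Cramer's rule and the maximality of $|\det X_S|$, every entry of $XX_S^{-1}$ has modulus at most one. Hence $\|XX_S^{-1}\|\le T_i$. Moreover $T_i=2d_{i+q}\ge2d_j>\Delta_j$, so \eqref{gauss} with $T=T_i$ applies to both $p_i$ and $p_{i+1}$. It follows that
\[
  \|p_{i+1}\|_0=\|y-XX_S^{-1}y_S\|\le(1+T_i)\|y\|\le2T_j\|p_i\|_0 .
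\]
Finally, $p_{j+1}$ is divisible by $B_{i_0}\cdots B_j$, which has degree exactly $\Delta_j$. Both equal $1$ at the origin, so they coincide. There were at most $q+1$ corrections, and the bound follows.
\end{proof}

\subsection{Spectral property of the damping steps}

Let $\Sigma$ be admissible and let $\omega$ be its equilibrium measure. We use the following standard facts \cite{saff}. The function
\[
  G(z)=\int\log|z-\theta|\,d\omega(\theta)-\log\operatorname{cap}\Sigma
\]
vanishes on $\Sigma$ and is positive and harmonic off $\Sigma$. In the interior of $\Sigma$, the density of $\omega$ is $\pi^{-1}\lim_{y\downarrow0}G(\lambda+\mathrm{i}y)/y$. Every polynomial $Q$ satisfies the Bernstein--Walsh inequality
\begin{equation}\label{bw}
  |Q(z)|\le e^{G(z)\deg Q}\max_\Sigma|Q|,\qquad z\in\mathbb{C}.
\end{equation}
We also use a consequence of the Poisson representation:
\begin{itemize}
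\item[(H)] if $v$ is positive and harmonic in a half-plane, then $v$ divided by the distance to the boundary is nonincreasing along each inward normal.
\end{itemize}

The next lemma says that $O(\gamma)$ steps suffice to neutralize one Ritz step.

\begin{lemma}\label{lem:damp}
There is an absolute constant $a\ge6$ with the following properties. For every admissible $\Sigma$ we have $\omega([1,2])\ge1/(a\gamma)$. Furthermore, there is $m_0=m_0(\Sigma)$ such that, for each integer $m\ge1$, some residual polynomial $F_m$ with real positive zeros satisfies
\[
  \deg F_m\le a\gamma(m+m_0),\qquad |F_m(\lambda)|\le(2\lambda)^{-m}\quad(\lambda\in\Sigma).
\]
\end{lemma}

\begin{proof}
Harnack's inequality in the fixed domain $\mathbb{C}\setminus[1,\infty)$ gives an absolute $c_0>0$ such that $G(\lambda+\mathrm{i})\ge c_0G(0)$ for $\lambda\in[1,2]$. By (H), $G(\lambda+\mathrm{i}y)/y\ge c_0/\gamma$ for $0<y\le1$. Thus $\omega$ has density at least $c_0/(\pi\gamma)$ on $(1,2)$. With $a=\max\{6,\pi/c_0\}$ this proves the first claim. It also shows that
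\[
  \sigma=a\gamma\,\omega-(\text{Lebesgue measure on }[1,2])
\]
is a positive measure, of mass $a\gamma-1>0$.

For $\lambda\in\Sigma$ we have $\int\log|1-\lambda/\theta|\,d\omega(\theta)=G(\lambda)-G(0)=-1/\gamma$. In addition,
\[
  \int_1^2\log|1-\lambda/\theta|\,d\theta\ge\log\lambda-4\qquad(\lambda\ge1).
\]
Indeed, for $\lambda\ge3$ the integrand is at least $\log(\lambda/6)$, and for $\lambda\le3$ the integral is at least $-1-2\log2$. Therefore
\begin{equation}\label{pot}
  \int\log|1-\lambda/\theta|\,d\sigma(\theta)\le-a+4-\log\lambda<-1-\log(2\lambda)\qquad(\lambda\in\Sigma).
\end{equation}

Let $F_m$ have $\lfloor(a\gamma-1)m\rfloor$ zeros, placed at equally spaced quantiles of $\sigma$. Its zero counting measure, divided by $m$, tends weakly to $\sigma$. The kernel $\log|1-\lambda/\theta|$ is upper semicontinuous on $\Sigma\times\Sigma$. So, for any points $z_m\to\lambda$ in $\Sigma$, the upper limit of $m^{-1}\log|F_m(z_m)|$ is at most the left side of \eqref{pot}. By compactness, the required bound on $|F_m|$ holds for all $m$ from some $m_0$ on. For $m<m_0$ we use $F_{m_0}$ in place of $F_m$.
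\end{proof}

\subsection{The algorithm}

Some of the planned steps may increase $f$. We postpone them, which costs little by the following lemma.

\begin{lemma}\label{lem:defer}
Let $U(\lambda)=\prod_{i=1}^d(1-\beta_i\lambda)$ with $d\ge1$ and $2\alpha_k^{SD}\le\beta_1\le\dots\le\beta_d$. Then
\[
  \|g_k\|\le2\sqrt{\kappa d}\;\|U(A)g_k\|.
\]
\end{lemma}

\begin{proof}
Put $\rho=\beta_1/\beta_d$, $\tau=\rho/(2d)$ and $u=\beta_1\lambda$. We claim that
\begin{equation}\label{pointwise}
  u(u-2)+\tau\le2\rho\,U(\lambda)^2\qquad(\lambda>0).
\end{equation}

\textbf{Case 1.} $\tau\le u\le2-\tau$. The left side is nonpositive.

\textbf{Case 2.} $u<\tau$ or $2-\tau<u\le2$. Each factor of $U$ has modulus at least $1-1/(2d)$, so $U^2\ge1/4$. The left side is at most $\tau\le\rho/2$.

\textbf{Case 3.} $u>2$. Each factor has modulus at least one, and the last has modulus $u/\rho-1\ge1/\rho$. Thus $|U|\ge(u-1)/\rho$. This also holds for $d=1$, where $\rho=1$. The left side is at most $(u-1)^2\le\rho^2U^2$.

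This proves \eqref{pointwise}. Multiply it at $\lambda=\lambda_i$ by $\mu_i^2/\lambda_i$, where $\mu_i$ is the $i$th eigencomponent of $g_k$, and sum over $i$. The terms $u(u-2)$ contribute $\beta_1(\beta_1g_k^TAg_k-2g_k^Tg_k)\ge0$. Hence
\[
  g_k^TA^{-1}g_k\le4d\;(U(A)g_k)^TA^{-1}(U(A)g_k),
\]
which implies the assertion.
\end{proof}

A \emph{probing step} is a step with $\alpha_k=2^{-k}\alpha_k^{AOPT}$. Its purpose is to enlarge the known Krylov space. The method keeps a pool of unused stepsizes, counted with multiplicity. As before, $k$ is the number of steps taken so far.

\medskip
\noindent\textbf{Algorithm 1.} Given $R=4^q$ and an admissible set $\Sigma$, start with an empty pool and $W_{-1}=1$. For $j=0,1,2,\dots$ perform stage $j$:
\begin{enumerate}
\item While $k<T_j$, take a probing step.
\item Compute $B_j$ by \eqref{batch}.
\item Let $H_j=F_{4^j}$ be given by Lemma \ref{lem:damp}, and put $W_j=W_{j-1}B_jH_j$.
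\item Add the reciprocals of the zeros of $B_jH_j$ to the pool.
\item While the pool is nonempty and its smallest element $\beta$ satisfies $\beta<2\alpha_k^{SD}$, remove $\beta$ and take the step $\alpha_k=\beta$.
\end{enumerate}
If $k$ reaches $n_0$ at any time, abandon the stages and take the reciprocals of the Ritz values of order $n_0$ as stepsizes, shortest first. Stop if $g_k=0$.
\medskip

Every stepsize lies in $(0,2\alpha_k^{SD})$, so $f$ decreases at every iteration. In the closing phase this holds because each stepsize is at most the reciprocal of the largest eigenvalue still present. That phase reaches the minimizer by iteration $2n_0$. Each iteration requires only the product $Ag_k$.

\section{Convergence}\label{sec3}

We separate the recent Ritz steps from the other factors of $W_j$ by writing
\begin{equation}\label{Cj}
  W_j=C_j\,B_{j-q}\cdots B_j,\qquad C_j=C_{j-1}B_{j-q-1}H_j,\qquad C_{-1}=1 .
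\end{equation}
The batch $B_{j-q-1}$, which becomes outdated at stage $j$, has degree at most $4^j=d_j/R$. This is why a large $R$ makes damping cheap. The next lemma applies to any choice of residual polynomials $H_j$ with real positive zeros, and will be used again in Section \ref{sec5}.

\begin{lemma}\label{lem:stage}
There is an absolute constant $c_1\ge4$ with the following property. Let $\Gamma\ge1$ and $D_j=(\Gamma+2R^2)4^j$, and suppose that
\begin{itemize}
\item[(i)] stages $0,\dots,j$ take at most $D_j$ probing steps and put at most $D_j$ stepsizes into the pool;
\item[(ii)] $\|W_j\|_0\le2^{-4^j}\|B_{j-q}\cdots B_j\|_0$ if stage $j$ is completed;
\item[(iii)] $d_j\ge N^{CG}(\epsilon)$ and $4^j\ge c_1\log^2(2R\kappa\Gamma)$.
\end{itemize}
Then the method meets the tolerance $\epsilon$ within $4D_j$ iterations.
\end{lemma}

\begin{proof}
If the closing phase begins before stage $j$ is completed, then $n_0\le2D_j$ by (i). The minimizer is then reached within $4D_j$ iterations.

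Otherwise stage $j$ ends at some $k\le2D_j$. Let $U$ be the product of the factors $1-\beta\lambda$ over the pool at that moment, and let $E$ be the corresponding product over the probing steps. Then
\[
  U(A)g_k=E(A)W_j(A)g_0 .
\]
A probing step at iteration $i$ has $0<\alpha_i\le2^{-i}/\lambda_1$, so
\[
  \|E(A)\|\le\prod_{i\ge0}\max\{1,2^{-i}\kappa\}\le\kappa^{1+\log_2\kappa}.
\]
Either $U=1$ or Lemma \ref{lem:defer} applies. In both cases, (ii) and Theorem \ref{th:batch} give
\[
  \|g_k\|\le\Bigl[2\sqrt{\kappa D_j}\;\kappa^{1+\log_2\kappa}\,(2T_j)^{q+1}\Bigr]\,2^{-4^j}\varrho_{d_j}.
\]
Let $\Lambda=\log(2R\kappa\Gamma)$. The logarithm of the bracket is at most an absolute constant times $\Lambda(\Lambda+j)$. By (iii) and $j\le2^j$, we have $\Lambda(\Lambda+j)\le(c_1^{-1}+c_1^{-1/2})4^j$. Hence the bracket is at most $2^{4^j}$ if $c_1$ is large enough. By \eqref{cgmr} and (iii), we conclude that $\|g_k\|\le\varrho_{d_j}\le\epsilon\|g_0\|$.
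\end{proof}

\begin{theorem}\label{th:upper}
Let $\Sigma$ be admissible and let $\cG$ be Algorithm 1. Then
\[
  \cR(\cG,\Sigma)\le32\Bigl(R+\frac{a\gamma}{R}\Bigr).
\]
In particular, if $q\ge0$ is the least integer with $4^q\ge\sqrt\gamma$, then $\cR(\cG,\Sigma)\le32(4+a)\sqrt\gamma$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:stage} with $\Gamma=2a\gamma$. Stages $0,\dots,j$ take at most $T_j=2R^24^j$ probing steps. The number of stepsizes that they put into the pool is at most
\[
  \sum_{i=0}^j\bigl(R4^i+a\gamma(4^i+m_0)\bigr)\le(2R+2a\gamma)4^j
\]
once $j$ exceeds a threshold depending only on $m_0$. This gives (i).

The zeros of $B_{i-q-1}$ are at least $1$, and there are at most $4^i$ of them. Hence $|B_{i-q-1}(\lambda)|\le\lambda^{4^i}$ for $\lambda\ge1$, and $|B_{i-q-1}H_i|\le2^{-4^i}$ on $\Sigma$. By \eqref{Cj}, $|C_j|\le2^{-4^j}$ on $\Sigma$, which gives (ii).

Now suppose that $N^{CG}(\epsilon)\le N$, and take the least $j$ with $d_j\ge N$. Recall that $\kappa\le\max\Sigma$. For $N$ beyond a threshold depending only on $\Sigma$ and $R$, conditions (i) and (iii) hold and $4^j\le4N/R$. Therefore $N^{\cG}(\epsilon)\le4D_j\le32(R+a\gamma/R)N$. For the last assertion, $\gamma>1/2$ implies $\sqrt\gamma\le R\le4\sqrt\gamma$.
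\end{proof}

\section{Lower bound for arbitrary stepsizes}\label{sec4}

We measure the use of long steps by the sum of $\min\{|\alpha_i|,1\}$. The following lemma shows that progress on $[1,2]$ makes this sum large, and that a polynomial with a large sum can be small on $\Sigma$ only if its degree is high. Let $\omega_0$ be the arcsine distribution on $[1,2]$.

\begin{lemma}\label{lem:long}
Let $Q(\lambda)=\prod_i(1-\alpha_i\lambda)$ with real $\alpha_i$, and let $\Sigma$ be admissible. Then
\begin{equation}\label{twosided}
  -\frac1{12}\log\|Q\|_{L^2(\omega_0)}\ \le\ \sum_i\min\{|\alpha_i|,1\}\ \le\ \log\max_\Sigma|Q|+\frac{3\deg Q}{\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
If $|\alpha|\le1/4$, then $|1-\alpha\lambda|\ge1-2|\alpha|\ge e^{-4|\alpha|}$ on $[1,2]$. If $|\alpha|>1/4$, we use that $\omega_0$ is the equilibrium measure of an interval of capacity $1/4$. This gives $\int\log|1-\alpha\lambda|\,d\omega_0\ge\log(|\alpha|/4)>-3$. In both cases
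\[
  \int\log|1-\alpha\lambda|\,d\omega_0(\lambda)\ge-12\min\{|\alpha|,1\}.
\]
Summing over the factors and applying Jensen's inequality proves the left inequality.

For the right one, note that $\int_1^\infty\frac12\log(1+y^2)\,y^{-2}dy=\frac12\log2+\frac\pi4>1$. Rescaling when $|\alpha|\le1$, and using monotonicity when $|\alpha|>1$, we obtain
\[
  \min\{|\alpha|,1\}\le\int_1^\infty\log|1-\mathrm{i}\alpha y|\,\frac{dy}{y^2}.
\]
The function $w\mapsto G(1-w^2)$ is positive and harmonic for $\operatorname{Re}w>0$. By (H), $G(-y)\le\sqrt{1+y}\,G(0)$ for $y\ge0$. Also $G(\mathrm{i}y)\le G(-y)$, since $|\mathrm{i}y-\theta|\le y+\theta$ for $\theta\in\Sigma$. Now \eqref{bw} yields
\[
  \sum_i\min\{|\alpha_i|,1\}\le\int_1^\infty\log|Q(\mathrm{i}y)|\,\frac{dy}{y^2}
  \le\log\max_\Sigma|Q|+\frac{\deg Q}{\gamma}\int_1^\infty\frac{\sqrt{2y}}{y^2}\,dy .
\]
The last integral equals $2\sqrt2<3$.
\end{proof}

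\begin{theorem}\label{th:lower}
Let $\Sigma$ be admissible and let $\cG$ be any rule with $\cR(\cG,\Sigma)<\infty$. Then
\begin{equation}\label{tradeoff}
  \cR(\cG,[1,2])\cdot\cR(\cG,\Sigma)\ge\frac{\gamma(\Sigma)}{768}.
\end{equation}
\end{theorem}

\begin{proof}
Fix finite numbers $R_1>\cR(\cG,[1,2])$ and $R_2>\cR(\cG,\Sigma)$, and let $\bar\kappa=\max\Sigma$. For a large integer $m$ put
\[
  s=\lceil4R_1m\rceil,\qquad t=2s+1,\qquad M=\lceil4R_2t\rceil,\qquad n=t+M+1 .
\]
We build two problems of dimension $n$ that the rule cannot distinguish during its first $s$ steps.

Let $\nu$ be a probability measure on $\Sigma$ with more than $s$ and at most $n$ atoms. Let $A$ be its Jacobi matrix, extended to order $n$ by an identity block if necessary. Take $x_0=0$ and $b=-e_1$. Then $g_0=e_1$ and $\|p(A)g_0\|^2=\int p^2d\nu$ for every real polynomial $p$. The first $s$ columns of $A$ are determined by the moments of $\nu$ of orders at most $2s$; see \cite{gm}. Since $A$ is tridiagonal, $g_0,\dots,g_k$ and $Ag_k$ involve only its first $k+1$ columns. So two measures that share these moments produce the same $\alpha_0,\dots,\alpha_{s-1}$ from the same random seed. All probabilities below refer to this common seed.

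\textbf{The first problem.} Let $\nu_1$ put mass $1/t$ on each of the $t$ Gauss--Chebyshev nodes $y_1,\dots,y_t$ of $[1,2]$. Its moments of orders at most $2s$ are those of $\omega_0$. The Chebyshev bound and \eqref{cgmr} give
\[
  \|g_m^{CG}\|\le2\sqrt2\,(3+2\sqrt2)^{-m}\le5^{-m}
\]
for large $m$. By \eqref{ratio}, $\mathbb{E}N^{\cG}(5^{-m})\le R_1m$ for large $m$. By Markov's inequality, with probability at least $3/4$ some $k\le s$ has $\|P_k\|_{L^2(\omega_0)}=\|g_k\|\le5^{-m}$. The left inequality in \eqref{twosided} then gives
\begin{equation}\label{debt}
  \sum_{i<s}\min\{|\alpha_i|,1\}\ge\frac{m\log5}{12}\ge\frac m8 .
\end{equation}

\textbf{The second problem.} Let $Z\subset\Sigma$ be a set of $M+1$ points that maximizes the modulus of the Vandermonde determinant. Its Lagrange basis polynomials are bounded by one on $\Sigma$, so
\begin{equation}\label{fekete}
  \max_\Sigma|Q|\le\sum_{z\in Z}|Q(z)|\qquad(\deg Q\le M).
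\end{equation}
For small $\xi,\eta>0$ put $\hat y_l=y_l+\xi$ and $p(\lambda)=\prod_{l=1}^t(1-\lambda/\hat y_l)$. Let $\nu_2$ have mass $\eta^2/p(z)^2$ at each $z\in Z$, and mass $v_l$ at each $\hat y_l$. The numbers $v_1,\dots,v_t$ are defined by requiring that $\nu_2$ and $\nu_1$ have the same moments of orders $0,\dots,2s$. This is a nonsingular Vandermonde system. We fix three parameters in the following order.
\begin{itemize}
\item[(a)] Take $\xi$ so small that all $\hat y_l$ lie in $(1,2)\setminus Z$ and that the solution for $\eta=0$ has $v_l>1/(2t)$. By excluding countably many values of $\xi$, we also ensure that almost surely $\alpha_i\hat y_l\ne1$ for all $i<s$ and all $l$. Here $\alpha_i$ are the stepsizes on the first problem.

\item[(b)] Say that a stepsize $\alpha\neq0$ \emph{hits} $\hat y_l$ if $|1/\alpha-\hat y_l|\le\delta$. Take $\delta\in(0,1/2)$ so small that no stepsize can hit two nodes, and that with probability at least $3/4$ none of $\alpha_0,\dots,\alpha_{s-1}$ hits a node. Require also that $|\tilde p|\ge|p|/2$ on $Z$ for every residual polynomial $\tilde p$ obtained by moving each zero of $p$ by at most $\delta$.

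\item[(c)] Take $\eta$ so small that still $v_l>1/(2t)$ for all $l$, and that
\[
  \epsilon:=\eta\sqrt{\bar\kappa(M+1)}<(\delta/3)^M/\sqrt{2t}.
\]
\end{itemize}
Then $\nu_2$ is a probability measure with $n$ atoms in $\Sigma$, and $\int p^2d\nu_2=\eta^2(M+1)$. By \eqref{cgmr}, the second problem has $N^{CG}(\epsilon)\le t$. Hence $\mathbb{E}N^{\cG}(\epsilon)\le R_2t$ for large $m$. With probability at least $3/4$, some $k\le M$ therefore satisfies
\begin{equation}\label{success}
  \int P_k^2\,d\nu_2\le\epsilon^2 .
\end{equation}

\textbf{Comparison.} The three events of probability at least $3/4$ have a common point. Fix a seed for which \eqref{debt} and \eqref{success} hold and none of the first $s$ stepsizes hits a node.

A stepsize $\alpha\ne0$ that does not hit $\hat y_l$ satisfies
\[
  |1-\alpha\hat y_l|\ge\frac{|1/\alpha-\hat y_l|}{2+|1/\alpha-\hat y_l|}\ge\frac\delta3 ,
\]
and the same lower bound is trivial for $\alpha=0$. If some node were hit by none of $\alpha_0,\dots,\alpha_{k-1}$, we would have $\int P_k^2d\nu_2\ge(\delta/3)^{2M}/(2t)>\epsilon^2$. So each node is hit, by a different step whose index is at least $s$.

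Select one such step for each node, let $\tilde p$ be the product of their factors, and write $P_k=\tilde p\,Q$. Then $Q$ contains the factors of all the first $s$ steps. By (b) and \eqref{success},
\[
  \frac{\eta^2}4\sum_{z\in Z}Q(z)^2\le\epsilon^2=\eta^2\bar\kappa(M+1).
\]
With \eqref{fekete} and the Cauchy--Schwarz inequality, this gives $\max_\Sigma|Q|\le2\sqrt{\bar\kappa}\,(M+1)$. Combining \eqref{debt} with the right inequality in \eqref{twosided}, we find
\[
  \frac m8\le\log\bigl(2\sqrt{\bar\kappa}\,(M+1)\bigr)+\frac{3M}{\gamma}.
\]
Divide by $m$ and let $m\to\infty$. Since $M/m\to32R_1R_2$, we obtain $R_1R_2\ge\gamma/768$. Letting $R_1$ and $R_2$ decrease to the two ratios proves \eqref{tradeoff}.
\end{proof}

\begin{corollary}\label{cor:main}
The bounds \eqref{main} hold for every admissible $\Sigma$. As $\kappa\to\infty$,
\[
  \inf_{\cG}\cR(\cG,[1,\kappa])=\Theta(\kappa^{1/4}),\qquad
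  \inf_{\cG}\cR\bigl(\cG,[1,100]\cup[\kappa/2,\kappa]\bigr)=\Theta\bigl(\sqrt{\log\kappa}\bigr).
\]
The same is true if the infimum is restricted to deterministic monotone rules.
\end{corollary}

\begin{proof}
We have $\cR(\cG,[1,2])\le\cR(\cG,\Sigma)$ and $768<28^2$, so \eqref{main} follows from Theorems \ref{th:upper} and \ref{th:lower}. It remains to show that $\gamma=\Theta(\log\kappa)$ for the second set.

The residual polynomial $(1-\lambda/100)(1-\lambda/\kappa)^{\lceil\log_2\kappa\rceil}$ has modulus at most $0.99$ on that set. So \eqref{bw} at $z=0$ gives $\gamma=O(\log\kappa)$. On the other hand, $G$ is at most the Green function of $[\kappa/2,\kappa]$, whence $G(-\kappa)\le\operatorname{arcosh}7<3$. By Lemma \ref{lem:damp},
\[
  3>G(-\kappa)-G(0)=\int\log(1+\kappa/\theta)\,d\omega(\theta)\ge\frac{\log(\kappa/2)}{a\gamma}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:known}
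It is essential that the stepsizes do not depend on $\epsilon$. Suppose that $\epsilon$ and a bound $L\ge\lambda_n$ are given, and let $N=N^{CG}(\epsilon)\ge1$. Take steps of length $1/L$. After $N-1$ of them, the available vectors determine $g_N^{CG}$ and show that it meets the tolerance. The reciprocals of the Ritz values of order $N$ then lead to $g_{2N-1}=(I-A/L)^{N-1}g_N^{CG}$, so $2N-1$ iterations suffice. This is the mechanism behind finite termination in \cite{fletcher12}.
\end{remark}

\section{Extension to unknown spectra}\label{sec5}

Apart from the choice of $R$, Algorithm 1 uses $\Sigma$ only in step 3. We now build the damping steps from the extreme Ritz values instead.

For $0<\theta\le L$ let $r=\lceil\sqrt{L/\theta}\,\rceil$, and define the Fej\'er polynomial
\[
  \Phi_{\theta,L}(\lambda)=\Bigl(\frac{\sin r\phi}{r\sin\phi}\Bigr)^2,\qquad\lambda=L\sin^2\phi .
\]
It is a residual polynomial of degree $r-1\le\sqrt{L/\theta}$, with zeros $L\sin^2(i\pi/r)$ for $1\le i<r$. Since $|\sin r\phi|\le\min\{1,r|\sin\phi|\}$,
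\begin{equation}\label{fejer}
  0\le\Phi_{\theta,L}(\lambda)\le\min\{1,\theta/\lambda\}\qquad(0<\lambda\le L).
\end{equation}

\medskip
\noindent\textbf{Algorithm 2.} Given only $R=4^q$, run Algorithm 1 with step 3 replaced by the following.
\begin{itemize}
\item[3$'$.] Let $\ell_j$ and $L_j$ be the smallest and largest Ritz values of order $k$. With $C_{j-1}$ from \eqref{Cj}, put
\[
  H_j=\bigl(\Phi_{L_{j-1}/4,\,L_j}\bigr)^{\deg C_{j-1}}\bigl(\Phi_{\ell_j/2,\,L_j}\bigr)^{2\cdot4^j},\qquad W_j=W_{j-1}B_jH_j ,
\]
where the first factor of $H_j$ is omitted for $j=0$. If $k\le\deg W_j$, take one probing step and repeat step 3$'$.
\end{itemize}

The first factor of $H_j$ extends the earlier damping to any newly discovered part of the spectrum. The method is again deterministic and monotone.

\begin{theorem}\label{th:free}
There is an absolute constant $c_2$ such that, for every problem \eqref{prob}, every $x_0$ and every $\epsilon>0$, Algorithm 2 satisfies
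\begin{equation}\label{finite}
  N^{\cG}(\epsilon)\le c_2\Bigl(R+\frac{\sqrt\kappa}{R}\Bigr)\max\bigl\{N^{CG}(\epsilon),\ R\log^2(2R\kappa)\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:stage} with $\Gamma=16\sqrt\kappa$. By Lemma \ref{lem:gauss}, in every pass through step 3$'$ we have $L_{j-1}\le L_j\le\lambda_n$ and $\ell_j\ge\lambda_1$, and all zeros of $B_{j-q-1}$ are at least $\ell_j$. From \eqref{Cj},
\[
  \deg C_j\le\Bigl(1+2\sqrt{L_j/L_{j-1}}\Bigr)\deg C_{j-1}+4^j+2\cdot4^j\sqrt{2L_j/\ell_j},
\]
where the first term is absent for $j=0$. Thus $u_j=\sqrt{\lambda_1/L_j}\,\deg C_j$ satisfies $u_j\le3u_{j-1}+4\cdot4^j$ with $u_{-1}=0$. Induction gives $u_j\le16\cdot4^j$, so in every pass
\[
  \deg W_j+1\le16\sqrt\kappa\,4^j+\Delta_j+1\le\Gamma4^j+T_j=D_j .
\]
During stages $0,\dots,j$, a probing step is therefore taken only when $k+1\le D_j$. Hence step 3$'$ terminates, and (i) holds.

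Next we prove by induction that the accepted polynomial $C_j$ satisfies
\begin{equation}\label{Cbound}
  |C_j|\le1\ \text{ on }[0,L_j],\qquad |C_j|\le2^{-4^j}\ \text{ on }[\ell_j,L_j].
\end{equation}
Write $\Phi=\Phi_{\ell_j/2,L_j}$ and $d=\deg C_{j-1}$, so that
\[
  C_j=\Bigl[C_{j-1}\,\Phi_{L_{j-1}/4,L_j}^{\,d}\Bigr]\cdot\Bigl[B_{j-q-1}\,\Phi^{4^j}\Bigr]\cdot\Phi^{4^j}.
\]
The first bracket equals one for $j=0$. For $j\ge1$, the induction hypothesis and the extremal growth of Chebyshev polynomials give $|C_{j-1}(\lambda)|\le(4\lambda/L_{j-1})^d$ when $\lambda\ge L_{j-1}$. By \eqref{fejer}, the first bracket is then bounded by one on $[0,L_j]$. So is the second, because each of the at most $4^j$ factors of $B_{j-q-1}$ has modulus at most $\max\{1,\lambda/\ell_j\}$. Finally, $0\le\Phi\le1$ on $[0,L_j]$ and $\Phi\le1/2$ on $[\ell_j,L_j]$. This proves \eqref{Cbound}.

When $W_j$ is accepted we have $k>\deg W_j$. So \eqref{gauss} with $T=k$ applies to both $W_j$ and $B_{j-q}\cdots B_j$. Its nodes lie in $[\ell_j,L_j]$, and \eqref{Cbound} yields (ii).

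To obtain (iii), take the least $j$ with
\[
  4^j\ge\max\bigl\{N^{CG}(\epsilon)/R,\ c_1\log^2(2R\kappa\Gamma)\bigr\}.
\]
Then $4^j$ is at most four times this maximum, and $\log(2R\kappa\Gamma)\le5\log(2R\kappa)$. The bound $N^{\cG}(\epsilon)\le4D_j$ now gives \eqref{finite}.
\end{proof}

With $R$ of order $\kappa^{1/4}$, the bound \eqref{finite} becomes
\[
  N^{\cG}(\epsilon)=O\bigl(\kappa^{1/4}N^{CG}(\epsilon)+\sqrt\kappa\,\log^2(2\kappa)\bigr).
\]
Hence the optimal order for $[1,\kappa]$ requires only an estimate of $\kappa$ within a constant factor. Some knowledge of $\kappa$ is also necessary.

\begin{corollary}\label{cor:free}
For every rule $\cG$ there is $c_{\cG}>0$ such that $\cR(\cG,[1,\kappa])\ge c_{\cG}\sqrt\kappa$ for all $\kappa\ge2$. Algorithm 2 with $R=1$ has $\cR(\cG,[1,\kappa])=O(\sqrt\kappa)$. For each $R=4^q\le\kappa^{1/4}$, it attains \eqref{tradeoff} with $\Sigma=[1,\kappa]$ up to an absolute factor.
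\end{corollary}

\begin{proof}
If $\cR(\cG,[1,2])=\infty$, the first claim is trivial. Otherwise it follows from \eqref{tradeoff} and $\gamma([1,\kappa])\ge\sqrt\kappa/3$. For $R\le\kappa^{1/4}$, the bound \eqref{finite} gives the ratios $O(R)$ on $[1,2]$ and $O(\sqrt\kappa/R)$ on $[1,\kappa]$. This proves the other two claims.
\end{proof}

\section{Conclusions}\label{sec6}

When one rule must serve every tolerance, the best gradient method is slower than CG by a factor of order $\sqrt{\gamma(\Sigma)}$ on its least favorable problems. This factor is of order $\kappa^{1/4}$ for an interval and is much smaller for two separated clusters. The upper and lower bounds express the same balance. A method that keeps within a factor $R$ of CG must take the equivalent of about $k/R$ long steps in its first $k$ iterations. The spectrum revealed later can make these steps useless, and neutralizing each of them costs about $\gamma$ further steps. Equating $R$ with $\gamma/R$ gives the answer.

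These are statements about iteration counts in exact arithmetic. The problems in Section \ref{sec4} involve very small tolerances and very small initial components. Algorithms 1 and 2 rely on a growing number of moments and are not proposed as practical solvers. We have not determined the sharp constant in \eqref{main}, nor whether the additive term in \eqref{finite} is needed. It would also be of interest to know the optimal ratio when both methods are run in finite precision.

\end{document}
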